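# Every Admissible Test for Gaussian Scores with Known Covariance Is an Exact Regularized Score Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

A global test can show that an image is associated with an outcome without describing the association. One would like to learn a weight map, test the weighted sum of the scores, and estimate its mean, all from one sample. We study the procedure that chooses the weights by maximizing Rao's standardized score minus a penalty. For Gaussian scores with known covariance of any rank, we find the exact conditional distribution of the weighted sum for every lower semicontinuous penalty. Our main theorem is that the resulting tests form a complete class. Every test of the global null with size in $(0,1)$ and a convex acceptance region, and hence every admissible test of such a size, coincides almost surely with one of them. Conditioning on learned weights therefore need not cost any power. Each such test determines a unique data-dependent contrast of the unprojected scores, together with an exact lower confidence bound for its mean that is positive precisely when the test rejects. The corresponding penalty solves an optimal transport problem and is not explicit in general.

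## 1 Introduction

Association studies in neuroimaging and genetics usually ask two questions in turn. The first is whether a high-dimensional predictor is related to the outcome at all. The second is which pattern of locations carries the relationship, and how strongly. Powerful answers to the first question include SKAT (Wu et al., 2011) and the sums of powered scores (Pan et al., 2014). The second is harder, because the pattern is chosen from the data that are then used to assess it.

Let $\mathrm S\in\mathbb R^p$ be a score vector with mean $\mu$ and covariance $\Omega$, and consider $H_0:\mu=0$. For fixed weights $\zeta$, the Sum test of Rao (1948) uses $\zeta^T\mathrm S/(\zeta^T\Omega\zeta)^{1/2}$. Vandekar, Reiss and Shinohara (2017) maximize this ratio over a subspace $\mathbb L$ to obtain the projected score test (PST). They identify two limitations. Power depends on the choice of $\mathbb L$, and their *post hoc* guarantees concern the projection of $\mu$ rather than $\mu$ itself. They ask whether a regularized maximization can have a tractable distribution.

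Exact conditional distributions are known for several ways of learning weights. These include polyhedral selection rules (Lee et al., 2016), directions within selected subspaces (Yang et al., 2016), and maximization over a cone (Kübler et al., 2020). The closest results are the Kac–Rice tests of Taylor, Loftus and Tibshirani (2016) and Azaïs, Dalmao and De Castro (2024), which treat the maximum of a Gaussian process over a stratified convex set or a manifold.

What such conditioning must cost in power is less well understood. Fithian, Sun and Taylor (2014) find optimal tests once the selection rule and the conditioning are fixed. Goeman and Solari (2024) show that conditional procedures can be matched, and often improved, by unconditional ones. The loss can be severe. In Section 3.2 a Kac–Rice test has asymptotically trivial power where the unconditional test based on the same statistic is consistent.

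Here we show that, for the global null, the loss can always be removed by the choice of penalty. For Gaussian scores with known covariance and a level $\alpha\in(0,1)$, we prove three results.

1. Every penalty gives an exact conditional test, the regularized score test (RST), whose $p$-value is a ratio of one-dimensional integrals (Theorem 2.2).
2. Every size-$\alpha$ test with a convex acceptance region *is* an RST, and its learned contrast is unique (Theorem 3.3). Consequently any level-$\alpha$ test is matched or exceeded by a single RST at all alternatives simultaneously.
3. The RST carries an exact confidence bound for the mean of its learned contrast. For the tests in item 2, on rejection, this bound is at least the best bound given by the Roy–Scheffé method (Theorem 4.1).

The second result is the main one. The RST conditions on everything except one coordinate, so the theorem says that SKAT, the maximum test and every other admissible test are conditional Sum tests on one degree of freedom. The proof decomposes the Gaussian measure into half-lines, on each of which the given test has size exactly $\alpha$. Decompositions into balanced segments come from $L^1$ optimal transport (Evans and Gangbo, 1999; Klartag, 2017). To show that the segments are half-lines generated by a penalty, we prove that the transport potential is convex. This is an analogue, for the distance cost, of the contraction theorem of Caffarelli (2000). Its proof adapts the entropic method developed for the quadratic cost by Fathi, Gozlan and Prod'homme (2020) and Gozlan and Sylvestre (2025).

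Throughout, $|\cdot|$ is the Euclidean norm and $\gamma$ is the standard Gaussian measure. The standard normal density, upper tail function and upper $\alpha$ quantile are $\phi$, $\bar\Phi$ and $z_\alpha$. "Almost everywhere" (a.e.) refers to Lebesgue measure unless another measure is named.

## 2 The Regularized Score Test

Section 2.1 defines the RST and gives its exact distribution. Section 2.2 treats normal linear models. The longer proofs are in the Appendix.

### 2.1 The RST for Gaussian scores

We assume that $\mathrm S\sim N_p(\mu,\Omega)$, where $\Omega$ is known and has rank $d\ge1$, and $\mu$ lies in its column space. Write $\Omega=AA^T$ with $A$ of size $p\times d$. Then
$$
\mathrm S=A\mathrm Z,\qquad \mathrm Z\sim N_d(\theta,I),\qquad \mu=A\theta. \tag{1}
$$
Weights with $\zeta^T\Omega\zeta=1$ correspond to unit vectors $v=A^T\zeta$, with $\zeta^T\mathrm S=v^T\mathrm Z$ and $\zeta^T\mu=v^T\theta$. Weights with the same $v$ define the same contrast, and we identify them.

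**Definition 2.1.** A *penalty* is a lower semicontinuous function $b$ from the unit sphere of $\mathbb R^d$ to $(-\infty,\infty]$ that is not identically infinite. The *regularized score statistic* is $u(\mathrm Z)$, where
$$
u(x)=\max_{|v|=1}\{v^Tx-b(v)\}. \tag{2}
$$

The penalty need not be convex or smooth. The function $u$ is always convex and 1-Lipschitz. For a.e. $x$ the maximizer $v(x)$ is unique and equals $\nabla u(x)$, and $u$ has a Hessian $H(x)$ in the sense of Alexandrov. Define
$$
t(x)=v(x)^Tx,\qquad \xi(x)=\big(v(x),\,x-t(x)v(x)\big),
$$
$$
\ell(x)=\sup\{s\ge0:\ v(x)\text{ is a maximizer at }x-sv(x)\}.
$$

We write $\mathrm V,\mathrm T,\xi,\mathrm H$ for the values of $v,t,\xi,H$ at $\mathrm Z$, and put $a=\mathrm T-\ell(\mathrm Z)\in[-\infty,\infty)$. If $A^T\hat\zeta=\mathrm V$, then $\mathrm T=\hat\zeta^T\mathrm S$ is the Sum statistic with learned weights $\hat\zeta$. The statistic $\xi$ records these weights and all of the data orthogonal to them. The target of inference is
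$$
\delta=\mathrm V^T\theta=\hat\zeta^T\mu .
$$
This is the mean that the same weighted sum would have in an independent replication of the study.

**Theorem 2.2.** *Assume (1) and let $b$ be any penalty. For every $\theta$, the conditional density of $\mathrm T$ given $\xi$ is proportional to $q(t)\phi(t-\delta)$, where*
$$
q(t)=\det\{I+(t-\mathrm T)\mathrm H\}\,\mathbf 1\{t>a\}.
$$
*Almost surely, $q$ is determined by $\xi$ up to a constant factor, and it is positive, nondecreasing and log-concave on $(a,\infty)$. Hence, with*
$$
F(\delta_0)=\frac{\int_{\mathrm T}^\infty q(t)\phi(t-\delta_0)\,dt}{\int_a^\infty q(t)\phi(t-\delta_0)\,dt}, \tag{3}
$$
*the variable $F(\delta)$ is uniform on $(0,1)$ and independent of $\xi$.*

The *level-$\alpha$ RST* rejects $H_0$ when $F(0)<\alpha$. The determinant in (3) is of the kind found in Kac–Rice pivots and in the Steiner formula of Hug, Last and Weil (2004). We need the theorem without regularity assumptions because the penalties of Section 3.3 come with none.

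### 2.2 The RST in normal linear models

With $n$ subjects and $m$ covariates projected out, the normal linear model is $\mathrm Y\sim N_{n-m}(G\beta,\sigma^2I)$. If $\sigma$ is known, then $\mathrm S=G^T\mathrm Y$ satisfies (1) exactly, with $d\le n-m$ however large $p$ is. An unknown $\sigma$ can be removed by further conditioning, as in the selective $t$-test of Fithian, Sun and Taylor (2014).

**Theorem 2.3.** *Let $\mathrm Z\sim N_d(\theta,\sigma^2I)$ and $\mathrm E\sim\sigma^2\chi^2_k$ be independent, with $k\ge1$. Compute $\xi,\mathrm T,q$ from $\mathrm Z$ with a fixed penalty, and put $\mathrm R^2=\mathrm E+(\mathrm T-\delta)^2$. Given $(\xi,\mathrm R)$, the density of $\mathrm T$ is proportional to*
$$
q(t)\{\mathrm R^2-(t-\delta)^2\}^{k/2-1}\,\mathbf 1\{|t-\delta|<\mathrm R\},
$$
*which does not involve $\sigma$.*

To apply this, let $\mathrm Z$ be the coordinates of $\mathrm Y$ in an orthonormal basis of $G\mathbb L$, assumed to have dimension $d<n-m$, and let $\mathrm E$ be the residual sum of squares. The assumptions hold whenever $G\beta\in G\mathbb L$, and in particular under $H_0$. For $b=0$ we have $q(t)\propto t^{d-1}\mathbf 1\{t>0\}$. Then $\mathrm T^2/\mathrm R^2$ has a Beta null distribution, which recovers the finite-sample law of the PST.

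**Remark.** In generalized linear models one typically has only $\mathrm Z_n\to N_d(\theta,I)$ in law, with $d$ fixed. Let $\mathrm W\sim\gamma$ be independent of the data and fix $\tau>0$. The densities of $(\mathrm Z_n+\tau\mathrm W)/(1+\tau^2)^{1/2}$ converge pointwise, so the laws converge in total variation. The level, power and unconditional coverage of any fixed RST applied to this vector thus converge to their values under (1), with $\theta$ replaced by $\theta/(1+\tau^2)^{1/2}$.

## 3 Specifying the Penalty

### 3.1 Polyhedral penalties

Subspace constraints, sign constraints, the lasso and the fused lasso all correspond to support functions of polyhedra. For these the distribution is elementary.

**Proposition 3.1.** *Assume (1). Let $C\ne\mathbb R^d$ be a nonempty polyhedron and $b(v)=\sup_{x\in C}v^Tx$. On the event $\mathrm Z\notin C$ we have $u(\mathrm Z)=\operatorname{dist}(\mathrm Z,C)$. Let $k$ be the codimension of the smallest face of $C$ that contains the projection of $\mathrm Z$. Given $\xi$ and $\mathrm Z\notin C$, the density of $u(\mathrm Z)$ is proportional to*
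$$
\rho^{k-1}\,\phi\{\rho+b(\mathrm V)-\delta\},\qquad \rho>0. \tag{4}
$$

The PST is the case $C=(A^T\mathbb L)^\perp$. There $b(\mathrm V)=0$, and (4) is a $\chi_k$ density under $H_0$.

The lasso is the case $C=\{x:\|Ax\|_\infty\le\lambda\}$. If $\tilde\zeta$ maximizes $\zeta^T\mathrm S-\frac12\zeta^T\Omega\zeta-\lambda\|\zeta\|_1$, then on $\mathrm Z\notin C$,
$$
u(\mathrm Z)=(\tilde\zeta^T\Omega\tilde\zeta)^{1/2},\qquad b(\mathrm V)=\lambda\|\tilde\zeta\|_1/u(\mathrm Z),
$$
and $k$ is the degrees-of-freedom estimate of Tibshirani and Taylor (2012). A related conditional chi-squared bound for the distance to a polyhedron is used by Cox and Shi (2023).

### 3.2 A penalty can lose power

Given a test statistic that is a maximum of linear forms, the obvious RST maximizes over those same forms. This can be a poor choice.

**Proposition 3.2.** *Assume (1) and fix $\alpha\in(0,1)$. Let $b=0$ on $\{\pm d^{-1/2}\}^d$ and $b=\infty$ elsewhere, so that $u(x)=\|x\|_1/\sqrt d$. Let $\theta$ have equal coordinates, with $|\theta|/d^{1/4}\to\infty$ and $|\theta|/d^{1/2}\to0$ as $d\to\infty$. Then the power of the level-$\alpha$ RST tends to $\alpha$. The power of the unconditional size-$\alpha$ test that rejects for large $u(\mathrm Z)$ tends to one.*

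The RST here is the Kac–Rice test for the cube. The next theorem shows that a different penalty reproduces the unconditional test exactly.

### 3.3 Choosing a penalty that loses no power

**Theorem 3.3.** *Assume (1). Let $\alpha\in(0,1)$ and let $K\subset\mathbb R^d$ be closed and convex, with $\gamma(K)=1-\alpha$.*

*(a) There is a penalty whose level-$\alpha$ RST satisfies $\{F(0)<\alpha\}=\{\mathrm Z\notin K\}$ almost surely.*

*(b) For any such penalty, the function $u$ in (2) is the unique maximizer, up to an additive constant, of*
$$
\Lambda(w)=\mathbb E_0\big[w(\mathrm Z)\,(\mathbf 1\{\mathrm Z\notin K\}-\alpha)\big]
$$
*over 1-Lipschitz functions $w$. In particular, $K$ determines $\mathrm V$ almost surely. Every 1-Lipschitz $w$ satisfies*
$$
\mathbb E_0\left[\frac{|\nabla w(\mathrm Z)-\mathrm V|^2}{1+|\mathrm T|}\,\mathbf 1\{\mathrm Z\notin K\}\right]\le\frac{2\{\Lambda(u)-\Lambda(w)\}}{1-\alpha}. \tag{5}
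$$

*(c) If $K+e\subset K$ for a vector $e$, then $e^T\mathrm V\le0$ almost surely.*

We call $\mathrm V$, or any corresponding $\hat\zeta$, the *canonical weights* of the test. The theorem applies to the PST, SKAT, the maximum test, sums of even powers of the scores, and minimum $p$-value combinations of these, each calibrated to size $\alpha$.

For a simple example, let $d=1$ and let $K$ be a bounded interval. Choose $x_0$ so that $\gamma((-\infty,x_0])$ is the fraction of $\alpha$ that the test spends in the left tail. Then $u(x)=|x-x_0|$, and the test has conditional size $\alpha$ on each side of $x_0$. In higher dimensions the theorem achieves this balance on a continuum of half-lines at once.

Part (c) shows that the canonical weights respect the structure of the test.

- If the test uses only the projection of $\mathrm S$ onto $\mathbb L$, then $K$ is invariant under translation by $(A^T\mathbb L)^\perp$, and we may take $\hat\zeta\in\mathbb L$. In particular, a test that uses one anatomical region has weights supported in that region.
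- If the test is one-sided, in the sense that $K+e\subset K$ whenever $Ae\le0$ coordinatewise, then Farkas' lemma lets us take $\hat\zeta\ge0$.

We now use the complete class theorem of Birnbaum (1955), in the form given by Matthes and Truax (1967). In model (1) it states that for every possibly randomized test $\psi$ there is a closed convex set $K$ with $\gamma(K^c)=\mathbb E_0\psi$ and $\mathbb P_\theta(\mathrm Z\notin K)\ge\mathbb E_\theta\psi$ for all $\theta$.

**Corollary 3.4.** *Assume (1) and let $\alpha\in(0,1)$. For every possibly randomized level-$\alpha$ test of $H_0$ there is a level-$\alpha$ RST with at least the same power at every $\theta$. Every admissible test of size $\alpha$ equals an RST almost surely.*

*Proof.* Increase the test if necessary so that its size is $\alpha$, then apply the complete class theorem and Theorem 3.3(a). If the test is admissible and has size $\alpha$, its power function must equal that of the RST. The two tests then agree a.e., by completeness of the Gaussian location family. ∎

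The corollary includes tests that split $\mathrm Z$ at random into a training copy and a test copy, whatever method they use to learn the weights.

### 3.4 Choosing a penalty from a prior

If the investigator has a prior for the signal instead of a preferred test, the conditioning statistic can be made exactly uninformative.

**Theorem 3.5.** *Assume (1). Let $\Pi$ be a prior for $\theta$ that has a finite mean and is not the point mass at zero. There is a penalty for which $\xi$ has the same distribution under $H_0$ as under the mixture alternative $\int N_d(\theta,I)\,\Pi(d\theta)$. The Bayes factor based on $\mathrm Z$ therefore equals the Bayes factor based on the conditional law of $\mathrm T$ given $\xi$.*

## 4 *Post hoc* Inference for the Unprojected Scores

After a rejection we wish to report the weight map $\hat\zeta$ with a statement about $\delta=\hat\zeta^T\mu$. The function $F$ in (3) increases continuously and strictly from 0 to 1. Let $\hat\delta_\alpha$ solve $F(\hat\delta_\alpha)=\alpha$.

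The classical follow-up to a test with convex acceptance region $K$ is that of Roy and Bose (1953) and Scheffé (1953). It uses the simultaneous bounds
$$
v^T\theta\ge v^T\mathrm Z-\sup_{x\in K}v^Tx,\qquad |v|=1 .
$$
When the test rejects, the largest of these bounds is $\operatorname{dist}(\mathrm Z,K)$. They cover all contrasts and are in general conservative for the one that is reported.

**Theorem 4.1.** *Assume (1) and let $\alpha\in(0,1)$.*

*(a) For every penalty and every $\theta$,*
$$
\mathbb P_\theta\big(\hat\delta_\alpha\le\hat\zeta^T\mu\mid\xi\big)=1-\alpha .
$$
*The bound $\hat\delta_\alpha$ is positive if and only if the RST rejects.*

*(b) For the penalty of Theorem 3.3, almost surely on $\{\mathrm Z\notin K\}$,*
$$
\operatorname{dist}(\mathrm Z,K)\le\hat\delta_\alpha\le\mathrm T-z_\alpha .
$$

*(c) For every $\varepsilon>0$ there is an $L$, depending only on $(d,\alpha,\varepsilon)$, such that this penalty gives $\hat\delta_\alpha\ge\mathrm T-z_\alpha-\varepsilon$ almost surely on $\{\operatorname{dist}(\mathrm Z,K)\ge L\}$.*

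Thus a rejection by any admissible test can be reported as the conclusion $\hat\zeta^T\mu\ge\hat\delta_\alpha>0$. No part of $\alpha$ has to be reserved for a second stage. For a one-sided test the conclusion is that a weighted average of the unprojected means is positive. By (c), the correction for having learned the weights vanishes as the evidence grows.

The same pivot gives exact two-sided intervals, and the solution of $F(\delta_0)=1/2$ is conditionally median unbiased for $\delta$. If results are reported only after a rejection, one replaces $a$ in (3) by the conditional critical value of $\mathrm T$. The resulting inference is exact given both $\xi$ and the rejection.

## 5 Discussion

For Gaussian scores with known covariance, regularized maximization of Rao's statistic has an exact conditional distribution for every penalty, and the resulting tests include all admissible tests of nontrivial size. An investigator therefore need not choose between a powerful global test and exact inference for a learned pattern. The global test itself determines a pattern for which such inference is available.

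The results have three limitations. First, the canonical penalty depends on $\alpha$ and is defined by an optimization problem. That problem involves only the null distribution, and (5) shows that approximate maximizers give approximate weights. We have not given an efficient algorithm for large $d$, nor shown that approximate penalties give approximately the same test. Validity is unaffected, since Theorem 2.2 holds for whichever fixed penalty is used. Second, completeness is proved only for known covariance. Theorem 2.3 gives exactness, but not completeness, when the variance is unknown. Third, the *post hoc* guarantee concerns one learned contrast of the unprojected means. It does not control the familywise error rate or the false discovery rate of a thresholded map.

## Appendix A

We use two standard results, both in Villani (2009).

*Alexandrov's theorem.* If $u$ is finite and convex on $\mathbb R^d$, then for a.e. $x$ there is a positive semidefinite matrix $H(x)$ such that every subgradient at $x+h$ equals $\nabla u(x)+H(x)h+o(|h|)$.

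*Kantorovich–Rubinstein duality.* For probability measures with finite means, the supremum of $\int w\,d(\nu_1-\nu_2)$ over 1-Lipschitz $w$ equals $W_1(\nu_1,\nu_2)=\min\mathbb E|\mathrm X_1-\mathrm X_2|$. The minimum is over couplings and is attained.

### A.1 Theoretical framework

Fix a penalty, and let $D$ be the set on which the maximizer in (2) is unique. The set of pairs $(x,v)$ such that $v$ is a maximizer at $x$ is closed, so $D$ is Borel and $v$ is continuous on $D$. Every maximizer is a subgradient of $u$. Hence $D$ contains every point of differentiability, and $v=\nabla u$ at such points. The function $\ell$ is Borel because $\ell(x)\ge s$ is equivalent to $u(x-sv(x))=u(x)-s$.

If $v$ is a maximizer at $x$, then it is the unique maximizer at $x+sv$ for every $s>0$. Indeed, its objective increases by $s$, and that of any other unit vector increases by less. Put $\Psi_s(x)=x+sv(x)$. For $x\in D$ and $s>-\ell(x)$ it follows that
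$$
\Psi_s(x)\in D,\qquad \xi(\Psi_sx)=\xi(x),\qquad \ell(\Psi_sx)=\ell(x)+s .
$$
We call these points the *ray* through $x$. Along a ray, $u$ increases at unit rate. If $\xi(x)=(v,y)$, the ray is $\{y+tv:t>a\}$, where $a=\inf\{t:u(y+tv)=t-b(v)\}$ is a Borel function of $\xi$.

Let $D_s=\{x\in D:\ell(x)>\max(0,-s)\}$. Then $\Psi_s$ is a bijection from $D_s$ to $D_{-s}$ with inverse $\Psi_{-s}$. Put $J(x,s)=\det\{I+sH(x)\}$.

**Lemma A.1.** *For a.e. $x$, $\ell(x)>0$ and the eigenvalues of $H(x)$ lie in $[0,1/\ell(x)]$. For every $s$ and every Borel $g\ge0$,*
$$
\int_{D_s}g(\Psi_sx)J(x,s)\,dx=\int_{D_{-s}}g(y)\,dy. \tag{A1}
$$
*For every $s$ and a.e. $x\in D_s$,*
$$
J(x,s+s')=J(x,s)\,J(\Psi_sx,s')\quad\text{for all }s'. \tag{A2}
$$

*Proof.* Let $x,x'$ have maximizers $v,v'$, and suppose that $\ell(x),\ell(x')\ge\eta>0$. Then $v$ and $v'$ are subgradients at $x-\eta v$ and $x'-\eta v'$. Monotonicity of subgradients gives $(v-v')^T\{x-x'-\eta(v-v')\}\ge0$, so
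$$
|v-v'|\le|x-x'|/\eta. \tag{A3}
$$

The sets $\{\ell=\eta\}$ are disjoint, so one of them, with $0<\eta<\infty$, is null. Its image under the Lipschitz map $x\mapsto x-\eta v(x)$ is null and contains $\{\ell=0\}$. Thus $\ell>0$ a.e. Almost every $x$ is a density point of $\{\ell\ge\eta\}$ for every rational $\eta\in(0,\ell(x))$. At such a point, (A3) gives the eigenvalue bound. In particular, $J(x,s)>0$ for $s>-\ell(x)$.

By (A3), $D_s$ is a countable union of sets on which the injective map $\Psi_s$ is Lipschitz, with derivative $I+sH$ a.e. The area formula gives (A1). It also shows that preimages of null sets under $\Psi_s$ are null.

Hence, for a.e. $x\in D_s$, the Hessian exists at both $x$ and $\Psi_sx$, and $x$ is a density point of $D_s$. Differentiating $v\circ\Psi_s=v$ there gives $H(\Psi_sx)\{I+sH(x)\}=H(x)$. Therefore
$$
I+(s+s')H(x)=\{I+s'H(\Psi_sx)\}\{I+sH(x)\},
$$
and taking determinants proves (A2). ∎

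We set $H=0$ on the null set where it is undefined or violates the eigenvalue bound.

### A.2 Proofs of Theorems 2.2 and 2.3

Let $f$ be the density of $\mathrm Z$. For $x\in D_0$ define
$$
N(x)=\int_{-\ell(x)}^\infty J(x,s)f(\Psi_sx)\,ds .
$$
This is positive and finite, since $J$ is a polynomial in $s$. Let $\kappa_x$ be the law of $t(x)+s$ when $s$ has density $J(x,s)f(\Psi_sx)/N(x)$ on $(-\ell(x),\infty)$.

By (A2) and Fubini's theorem, for a.e. $(x,s)$ with $x\in D_s$,
$$
N(x)=J(x,s)N(\Psi_sx),\qquad J(x,s)J(\Psi_sx,-s)=1,\qquad \kappa_{\Psi_sx}=\kappa_x. \tag{A4}
$$
So, for a.e. $x$, the kernel equals $\kappa_x$ at almost every point of the ray through $x$. Averaging it over that ray against $\phi(t)\,dt/\bar\Phi(a)$ shows that $\kappa_x$ agrees a.e. with a Borel function of $\xi(x)$.

Let $g$ and $h$ be nonnegative Borel functions. Substituting $y=\Psi_sx$ and using (A1) and (A4),
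$$
\begin{aligned}
\mathbb E\Big[g(\xi)\int h\,d\kappa_{\mathrm Z}\Big]
&=\int_{\mathbb R}\int_{D_s}g(\xi(x))\,h(t(x)+s)\,\frac{f(x)f(\Psi_sx)}{N(x)}\,J(x,s)\,dx\,ds\\
&=\int_{\mathbb R}\int_{D_{-s}}g(\xi(y))\,h(t(y))\,f(y)\,\frac{J(y,-s)f(\Psi_{-s}y)}{N(y)}\,dy\,ds\\
&=\mathbb E[g(\xi)h(\mathrm T)].
\end{aligned}
$$
In the last step the fraction integrates to one over $-s>-\ell(y)$. Thus $\kappa_{\mathrm Z}$ is the conditional law of $\mathrm T$ given $\xi$.

Along the ray, $f$ is proportional to $\phi(t-\delta)$, which gives the stated density. By Lemma A.1, $q$ is a product of nondecreasing affine functions that are positive on $(a,\infty)$. It is therefore nondecreasing and log-concave. The probability integral transform completes the proof of Theorem 2.2.

The same argument applies when $f$ is the $N_d(\theta,\sigma^2I)$ density. Given $\xi$, the pair $(\mathrm T,\mathrm E)$ then has density proportional to
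$$
q(t)\,e^{k/2-1}\exp\big[-\{e+(t-\delta)^2\}/(2\sigma^2)\big]
$$
in the variables $(t,e)$, $e>0$. The change of variables to $(t,\,e+(t-\delta)^2)$ has unit Jacobian, and Theorem 2.3 follows. ∎

### A.3 Proofs of Propositions 3.1 and 3.2

*Proposition 3.1.* Let $x\notin C$ have projection $x_C$, and put $\rho=|x-x_C|$. The maximum in (2) is $\rho$, attained at $v=(x-x_C)/\rho$. This $v$ is also a maximizer at $x_C$, so $a\le b(v)$. Since $u\le0$ on $C$, the event $\mathrm Z\notin C$ equals $\{\mathrm T>b(\mathrm V)\}$.

Near a.e. $x\notin C$, the function $u$ is the distance to the affine hull of one face. Thus $H=(P-vv^T)/\rho$, where $P$ projects onto the $k$-dimensional normal space of that face. It follows that $q(t)\propto\{t-b(\mathrm V)\}^{k-1}$ for $t>b(\mathrm V)$. Theorem 2.2 now gives (4). ∎

*Proposition 3.2.* Write $\theta=(\tau,\dots,\tau)^T$, so that $\tau\to0$ and $\tau^2\sqrt d\to\infty$. Here $\mathrm H=0$, $\mathrm T=\|\mathrm Z\|_1/\sqrt d$ and $\ell=\sqrt d\,\min_j|\mathrm Z_j|$. Hence $F(0)=\bar\Phi(\mathrm T)/\bar\Phi(\mathrm T-\ell)$.

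We have $\mathrm T/\sqrt d\to(2/\pi)^{1/2}$ in probability, and $\mathbb P_\theta(d\min_j|\mathrm Z_j|>s)\to\exp\{-(2/\pi)^{1/2}s\}$. So $\mathrm T\ell$ converges in law to a standard exponential variable. Since $\phi(t)/\bar\Phi(t)\sim t$ as $t\to\infty$,
$$
-\log F(0)=\int_{\mathrm T-\ell}^{\mathrm T}\frac{\phi(t)}{\bar\Phi(t)}\,dt=\mathrm T\ell\,\{1+o_P(1)\}.
$$
Thus $F(0)$ is asymptotically uniform.

On the other hand, $\operatorname{Var}\mathrm T\le1$ under both hypotheses, and $\mathbb E_\theta\mathrm T-\mathbb E_0\mathrm T\sim\phi(0)\tau^2\sqrt d\to\infty$. Chebyshev's inequality shows that the unconditional test is consistent. ∎

### A.4 Convexity of the transport potential

**Lemma A.2.** *Let $\nu_1,\nu_2$ be probability measures on $\mathbb R^d$ with finite means and densities $e^{-U_1},e^{-U_2}$. Suppose that $|x|^2/2-U_1(x)$ is finite and convex, and that $U_2(x)-|x|^2/2$ is convex with values in $(-\infty,\infty]$. Then some convex 1-Lipschitz function maximizes $\int w\,d(\nu_1-\nu_2)$ over all 1-Lipschitz $w$.*

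The use of the Hölder and Prékopa–Leindler inequalities in Step 2 follows Gozlan and Sylvestre (2025).

*Proof.* Fix $\varepsilon>0$. Let $\nu_\varepsilon$ be the image of $\nu_2$ under $y\mapsto y/(1+\varepsilon)$. It has a density $e^{-U_\varepsilon}$ such that $U_\varepsilon(y)-(1+\varepsilon)^2|y|^2/2$ is convex.

*Step 1: a regularized pair of potentials.* For 1-Lipschitz $f$ and $g$, define
$$
\mathcal Fg(x)=-\varepsilon\log\int e^{-\{g(y)+|x-y|\}/\varepsilon}\,\nu_\varepsilon(dy),\qquad
\mathcal Gf(y)=\varepsilon\log\int e^{\{f(x)-|x-y|\}/\varepsilon}\,\nu_1(dx).
$$
Both are finite and 1-Lipschitz. Consider the functional $g\mapsto\int\mathcal Fg\,d\nu_1-\int g\,d\nu_\varepsilon$, which is unchanged when a constant is added to $g$. The 1-Lipschitz functions with $g(0)=0$ form a compact set under locally uniform convergence. On this set $0\le\mathcal Fg(0)\le2\int|y|\,d\nu_\varepsilon$, so the functional is continuous by dominated convergence.

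Let $g_0$ be a maximizer, and put $f=\mathcal Fg_0$ and $g=\mathcal Gf$. Fubini's theorem gives
$$
\int e^{(g-g_0)/\varepsilon}\,d\nu_\varepsilon=1,\qquad \int e^{(f-\mathcal Fg)/\varepsilon}\,d\nu_1=1 .
$$
By Jensen's inequality, $\int g\,d\nu_\varepsilon\le\int g_0\,d\nu_\varepsilon$ and $\int\mathcal Fg\,d\nu_1\ge\int f\,d\nu_1$. Maximality of $g_0$ forces equality in both, so $g=g_0$ holds $\nu_\varepsilon$-a.e. Consequently
$$
f=\mathcal Fg,\qquad g=\mathcal Gf. \tag{A5}
$$

*Step 2: $f$ is convex.* For a 1-Lipschitz function $w$, let
$$
\omega_w(h)=\sup_x\big\{w(x)-\tfrac12w(x+h)-\tfrac12w(x-h)\big\}.
$$
This is 1-Lipschitz in $h$ and vanishes at zero. Therefore
$$
M=\max_h\big\{\omega_g(h)-\varepsilon(1+\varepsilon)^2|h|^2/2\big\}
$$
is finite and is attained at some $h_*$.

Write $\tilde f=f-\varepsilon U_1$. The assumption on $U_1$ gives
$$
\tilde f(x)\le\tfrac12\tilde f(x+h)+\tfrac12\tilde f(x-h)+\omega_f(h)+\varepsilon|h|^2/2 .
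$$
Insert this into $e^{g(y)/\varepsilon}=\int e^{\{\tilde f(y+z)-|z|\}/\varepsilon}dz$ and apply the Cauchy–Schwarz inequality. The result is
$$
\omega_g(h)\le\omega_f(h)+\varepsilon|h|^2/2. \tag{A6}
$$

Next put $\Gamma(x,y)=g(y)+\varepsilon U_\varepsilon(y)+|x-y|$, so that $e^{-f(x)/\varepsilon}=\int e^{-\Gamma(x,y)/\varepsilon}dy$. The function $|x-y|$ is jointly convex. Together with the strong convexity of $U_\varepsilon$ and the definition of $M$, this gives, for all $x,y,h,k$,
$$
\Gamma(x,y)\le\tfrac12\Gamma(x+h,y+k)+\tfrac12\Gamma(x-h,y-k)+M .
$$
The Prékopa–Leindler inequality states that if nonnegative measurable functions satisfy $r_0(y)^2\ge r_+(y+k)\,r_-(y-k)$ for all $y,k$, then $(\int r_0)^2\ge\int r_+\int r_-$. Apply it with $r_0=e^{\{M-\Gamma(x,\cdot)\}/\varepsilon}$ and $r_\pm=e^{-\Gamma(x\pm h,\cdot)/\varepsilon}$ to obtain
$$
\omega_f(h)\le M\quad\text{for every }h. \tag{A7}
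$$

Evaluating (A6) and (A7) at $h_*$ yields
$$
M\le M-\varepsilon\{(1+\varepsilon)^2-1\}|h_*|^2/2 .
$$
Hence $h_*=0$ and $M=0$. By (A7), the continuous function $f$ is midpoint convex, and so it is convex.

*Step 3: removing the regularization.* By (A5), $e^{\{f(x)-g(y)-|x-y|\}/\varepsilon}$ is the density, relative to $\nu_1\otimes\nu_\varepsilon$, of a coupling of $\nu_1$ and $\nu_\varepsilon$. Its relative entropy is nonnegative, so
$$
\int f\,d\nu_1-\int g\,d\nu_\varepsilon\ge W_1(\nu_1,\nu_\varepsilon). \tag{A8}
$$
Add a common constant to $f$ and $g$ so that $f(0)=0$. If $B(y,r)$ is the ball of radius $r>0$ about $y$, the identity $g=\mathcal Gf$ gives
$$
f(y)-2r+\varepsilon\log\nu_1\{B(y,r)\}\le g(y)\le f(y).
$$
Since $\nu_1$ has full support, $f-g\to0$ pointwise as $\varepsilon\to0$. Along a subsequence, $f$ and $g$ therefore converge to the same convex 1-Lipschitz function $u$. Also $W_1(\nu_\varepsilon,\nu_2)\to0$. Dominated convergence in (A8) gives $\int u\,d(\nu_1-\nu_2)\ge W_1(\nu_1,\nu_2)$, so $u$ is a maximizer. ∎

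**Lemma A.3.** *In Lemma A.2, suppose also that the two densities differ a.e. Then the convex maximizer $u$ has the form (2) for some penalty. There are random vectors $\mathrm X_1,\mathrm X_2$, distributed as the normalized positive and negative parts of $\nu_1-\nu_2$, such that almost surely $\mathrm X_1\ne\mathrm X_2$ and*
$$
v(\mathrm X_1)=v(\mathrm X_2)=\frac{\mathrm X_1-\mathrm X_2}{|\mathrm X_1-\mathrm X_2|}. \tag{A9}
$$
*In particular, $\xi$ has the same distribution under $\nu_1$ and $\nu_2$.*

*Proof.* The difference of the two normalized parts is a positive multiple of $\nu_1-\nu_2$, so $u$ is also a maximizer for that pair. By duality, they have a coupling with $u(\mathrm X_1)-u(\mathrm X_2)=|\mathrm X_1-\mathrm X_2|$ almost surely.

The two parts are mutually singular, so $\mathrm X_1\ne\mathrm X_2$. They are absolutely continuous, so $u$ is almost surely differentiable at both points. Since $u$ is 1-Lipschitz, it increases at unit rate along the segment from $\mathrm X_2$ to $\mathrm X_1$. Its gradient at each endpoint is therefore the unit vector in (A9). The sum of the two parts is equivalent to Lebesgue measure, so $|\nabla u|=1$ a.e.

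Let $b(v)=\sup_x\{v^Tx-u(x)\}$ for $|v|=1$. This function is lower semicontinuous and is finite at every unit gradient of $u$, so it is a penalty. The maximum in (2) is at most $u(x)$, with equality whenever $\nabla u(x)$ is a unit vector. By continuity, equality holds everywhere. Thus $v=\nabla u$ at points of differentiability, and (A9) follows.

Finally, (A9) implies $\xi(\mathrm X_1)=\xi(\mathrm X_2)$, so the image of $\nu_1-\nu_2$ under $\xi$ is zero. ∎

### A.5 Proofs of Theorems 3.3 and 3.5

Write $\gamma_K$ and $\gamma_{K^c}$ for $\gamma$ conditioned on $K$ and on its complement. Apply Lemma A.3 with $\nu_1=\gamma$ and $\nu_2=\gamma_K$. Convexity of $K$ gives the hypothesis on $U_2$. Since
$$
\gamma-\gamma_K=\alpha(\gamma_{K^c}-\gamma_K), \tag{A10}
$$
we have $\mathrm X_1\sim\gamma_{K^c}$ and $\mathrm X_2\sim\gamma_K$.

*Part (a).* The statistic $\xi$ has the same law under $\gamma$ and $\gamma_K$. Hence
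$$
\mathbb P_0(\mathrm Z\notin K\mid\xi)=\alpha. \tag{A11}
$$
For $\xi=(v,y)$, define the Borel function $c(\xi)=\sup\{t:y+tv\in K\}$. If $x\in K\cap D$, then $t(x)\le c(\xi(x))$.

By (A9), the point $\mathrm X_1\notin K$ lies beyond $\mathrm X_2\in K$ on their common line. Since $K$ is closed and convex, $t(\mathrm X_1)>c(\xi(\mathrm X_1))$. Therefore, almost surely,
$$
\{\mathrm Z\notin K\}=\{\mathrm T>c(\xi)\}. \tag{A12}
$$
By (A11) and Theorem 2.2, $c(\xi)$ is the upper $\alpha$ quantile of the null conditional law of $\mathrm T$, which has a positive density on $(a,\infty)$. The event in (A12) is thus $\{F(0)<\alpha\}$. All the laws $N_d(\theta,I)$ have the same null sets, so the identity holds under every $\theta$.

*Part (b).* Take any penalty satisfying (a), and let $c$ be its conditional critical value, so that (A12) holds. Let $w$ be 1-Lipschitz. By Rademacher's theorem and Theorem 2.2, $w$ is differentiable at almost every point of almost every ray. On such a ray, $\Delta(t)=(u-w)(y+tv)$ satisfies, for a.e. $t>a$,
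$$
\Delta'(t)=1-v^T\nabla w\ge\tfrac12|v-\nabla w|^2 .
$$
Conditioning on $\xi$ gives
$$
\Lambda(u)-\Lambda(w)=\mathbb E_0\int_a^\infty\Delta'(t)\,\operatorname{Cov}_0\big(\mathbf 1\{\mathrm T>t\},\mathbf 1\{\mathrm T>c\}\mid\xi\big)\,dt. \tag{A13}
$$
The covariance is $\alpha\,\mathbb P_0(\mathrm T\le t\mid\xi)$ for $t<c$ and $(1-\alpha)\,\mathbb P_0(\mathrm T>t\mid\xi)$ for $t\ge c$. It is positive for every $t>a$. Hence $\Lambda(w)\le\Lambda(u)$. Equality requires $\nabla w=\nabla u$ a.e., which means that $w-u$ is constant.

Let $f_\xi$ be the null conditional density of $\mathrm T$. Because $q$ is nondecreasing, the standard lower bound for Mills' ratio gives
$$
\mathbb P_0(\mathrm T>t\mid\xi)\ge f_\xi(t)\,\frac{\bar\Phi(t)}{\phi(t)}\ge\frac{f_\xi(t)}{1+|t|}.
$$
Keeping only $t\ge c$ in (A13) proves (5).

*Part (c).* By (b), it is enough to treat the penalty constructed in (a). For $0<s\le1$, convexity gives $K+se\subset K$. Define
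$$
h_s(x)=\max\Big\{\frac{u(x+se)-u(x)}s,\,0\Big\},\qquad L_s(x)=\exp\big(-se^Tx-s^2|e|^2/2\big).
$$
As $x$ moves from $\mathrm X_2$ to $\mathrm X_1$, the value $u(x)$ increases by $|\mathrm X_1-\mathrm X_2|$, while $u(x\pm se)$ increases by at most that amount. So $h_s(x)$ does not increase and $h_s(x-se)$ does not decrease. By (A10),
$$
\int\{h_s(x)-h_s(x-se)\}\,d\gamma\le\int\{h_s(x)-h_s(x-se)\}\,d\gamma_K .
$$

After translating the second term, the left side equals $\int h_s(1-L_s)\,d\gamma$. The right side is at most $\int h_s(1-L_s)\,d\gamma_K$, because $h_s\ge0$ and $\mathbf 1_K(x+se)\ge\mathbf 1_K(x)$. Divide by $s$ and let $s\to0$. Since $0\le h_s\le|e|$ and $h_s\to(e^Tv)_+$ a.e., dominated convergence gives
$$
0\ge\int\{e^Tv(x)\}_+\,e^Tx\;d(\gamma-\gamma_K)
=\alpha\,\mathbb E\Big[|\mathrm X_1-\mathrm X_2|\,\{e^Tv(\mathrm X_1)\}_+^2\Big],
$$
where the equality uses (A9) and (A10). Thus $e^Tv\le0$ almost surely at $\mathrm X_1$, and by (A9) also at $\mathrm X_2$. It follows that $e^Tv\le0$ a.e. ∎

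*Theorem 3.5.* Let $\nu_1$ be the mixture alternative and $\nu_2=\gamma$. The density ratio $\int\exp(\theta^Tx-|\theta|^2/2)\,\Pi(d\theta)$ is finite and positive, and it is log-convex by Hölder's inequality. It is real analytic, as is any Gaussian convolution. It is not identically one, since Gaussian convolution is injective and $\Pi$ is not the point mass at zero. It therefore differs from one a.e., and Lemma A.3 applies. The likelihood ratio of $\mathrm Z$ is the product of that of $\xi$, which equals one, and that of $\mathrm T$ given $\xi$. ∎

### A.6 Proof of Theorem 4.1

*Part (a).* The densities proportional to $q(t)\phi(t-\delta_0)$ form an exponential family in $\delta_0$, and $\mathrm T$ is almost surely interior to their support. Hence $F$ increases continuously and strictly from 0 to 1. It follows that $\hat\delta_\alpha\le\delta$ exactly when $F(\delta)\ge\alpha$, and that $\hat\delta_\alpha>0$ exactly when $F(0)<\alpha$. Theorem 2.2 gives the coverage.

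*Part (b).* Since $q$ is nondecreasing, $F(\mathrm T-z_\alpha)\ge\bar\Phi(z_\alpha)=\alpha$. This proves the upper bound.

For the lower bound, let $c=c(\xi)$ be as in (A12), and put $\delta_0=\mathrm T-c>0$ and $r=q(c+\delta_0)/q(c)$. By log-concavity, $q(t+\delta_0)\le rq(t)$ for $t\ge c$ and $q(t+\delta_0)\ge rq(t)$ for $t\le c$. Therefore
$$
F(\delta_0)=\frac{\int_c^\infty q(t+\delta_0)\phi(t)\,dt}{\int_{\mathbb R}q(t+\delta_0)\phi(t)\,dt}
\le\frac{\int_c^\infty q(t)\phi(t)\,dt}{\int_{\mathbb R}q(t)\phi(t)\,dt}=\alpha,
$$
and so $\hat\delta_\alpha\ge\mathrm T-c$. The point $\mathrm Z-(\mathrm T-c)\mathrm V$ belongs to $K$ by the definition of $c$. Hence $\mathrm T-c\ge\operatorname{dist}(\mathrm Z,K)$.

*Part (c).* Suppose that $\operatorname{dist}(\mathrm Z,K)\ge L>0$. Then $\ell(\mathrm Z)=\mathrm T-a\ge\mathrm T-c\ge L$. By Lemma A.1, the ratio $q(\mathrm T+s)/q(\mathrm T)$ is at most $(1+s/L)^d$ for $s\ge0$ and at least $(1+s/L)^d$ for $-L<s\le0$. With $z=z_\alpha+\varepsilon$, this gives
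$$
F(\mathrm T-z)\le\frac{\int_0^\infty(1+s/L)^d\,\phi(z+s)\,ds}{\int_{-L}^\infty(1+s/L)^d\,\phi(z+s)\,ds}.
$$
As $L\to\infty$, the right side tends to $\bar\Phi(z)<\alpha$. For $L$ large enough, depending only on $(d,\alpha,\varepsilon)$, we conclude that $\hat\delta_\alpha\ge\mathrm T-z_\alpha-\varepsilon$. ∎
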